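# Learning Optimal Subset Oracles with Matrix Scaling: Sharp Sample Exponents for Random Ground Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Ou et al. (2022) and Özcan, Shi, and Ioannidis (2025) learn a utility function from an oracle that returns the best subset of a given ground set, possibly with Boltzmann noise. They replace maximum likelihood with mean-field inference, without a guarantee that the result predicts the oracle. We study how many samples this task requires when the utility is an arbitrary function of the selected subset.

Suppose that the universe is finite, that the oracle selects at most $k$ items, and that each ground set contains a random set including every item independently with probability $p\le 1/2$. For fixed $p$ and accuracy, the minimax sample complexity is $\exp(k\Gamma(p)+o(k))$, where $\Gamma(p)$ is the speed of an explicit branching random walk. If the items of the ground set are themselves independent, it is $\exp(kH(p)+O(\sqrt k))$, where $H(p)$ is the entropy of a geometric variable. The upper bounds do not depend on the size of the universe, the size of the ground set, or the temperature. They are attained by maximizing the exact likelihood, in time polynomial in the sample size. The lower bounds hold even for monotone submodular utilities.

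## 1 Introduction

In product recommendation and compound selection, the available data are often choices: a set of options $V$ was offered and a subset $S^*$ was taken. Ou et al. (2022) model such data by an *optimal subset oracle*, which maximizes a hidden utility $F$ or samples from the corresponding Boltzmann distribution. The likelihood of this model involves a sum over all subsets of $V$, so they train through mean-field fixed-point iterations instead.

Özcan, Shi, and Ioannidis (2025) give a condition under which those iterations converge, and differentiate through the limit. This leaves open whether the oracle can be learned at all. Even if at most $k$ items are selected from a universe $\Omega$, an unrestricted utility has at least $\binom{|\Omega|}{k}$ parameters, of any magnitude.

In this work, we show that the number of parameters is irrelevant once the ground sets contain some independent randomness. For $p\in(0,1/2]$, define

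$$
H(p)=\log\frac1p+\frac{1-p}{p}\log\frac1{1-p},\qquad
\Gamma(p)=\min_{0<s<1}\ \frac1s\log\frac1{1-(1-p)^{1-s}}. \tag{1}
$$

These satisfy $e^{H(p)}\le e/p$ and $e^{\Gamma(p)}\le e^2\log(e/p)/p$. At $p=1/2$, we have $e^H=4$ and $e^\Gamma\approx10.6$.

Our contributions concern a finite universe and data generated by a utility that depends only on the selected subset.

- We prove that maximum likelihood estimation (MLE) over *all* set functions generalizes, under any distribution of ground sets. Roughly, the sample size must exceed the exponential of the information that $S^*$ carries about $V$. The estimator is computed by a classical fixed-point iteration, in time polynomial in the sample size.
- We bound this information for every utility and temperature when $|S^*|\le k$. If $V$ contains a random set that includes each item independently with probability $p$, about $e^{k\Gamma(p)}$ samples suffice, however the rest of $V$ is chosen. If the items of $V$ are independent, about $e^{kH(p)}$ samples suffice.
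- We show that no learner improves either exponent.

For a deterministic oracle, the learner outputs the exact optimal subset of a new ground set with high probability. For a noisy oracle, it estimates the conditional mean of any fixed bounded statistic, including the item marginals that mean-field inference approximates.

Sec. 2 reviews earlier work and Sec. 3 defines the problem. Sec. 4 gives the algorithm and its guarantees, Sec. 5 gives the lower bounds, and Sec. 6 concludes. Proofs are in the appendix.

## 2 Related Work

**Learning Set Functions from Oracles.** Sample complexity has been studied for function values (Balcan and Harvey 2018; Balkanski, Rubinstein, and Singer 2017; Biau 2026) and for pairwise comparisons (Balcan, Vitercik, and White 2016). Work on the optimal subset oracle has concentrated on the inference step (Ou et al. 2022; Özcan, Shi, and Ioannidis 2025; Shi et al. 2026). We are not aware of a minimax result for this oracle.

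**Decision Lists.** A deterministic oracle is a decision list of width $k$: it returns the first set in a ranking that fits inside $V$. Such lists are learnable from $|\Omega|^{O(k)}$ samples (Rivest 1987).

The closest result to ours is by Lovett, Wu, and Zhang (2020). They approximate any such list, to constant accuracy under the uniform distribution, by $2^{O(k)}$ of its rules. A counting argument then yields a learner with $2^{O(k)}\log|\Omega|$ samples. Our information bound follows their idea of comparing a rule's probability of being used with a related probability under a perturbed distribution. We obtain the exact exponents, and cover noisy oracles and biased or dependent ground sets. The value $kH(1/2)=2k\log2$ also appears in an information bound for stable compression schemes (Haghifam et al. 2021).

**Choice Models and Matrix Scaling.** A Boltzmann oracle is a Luce choice model whose alternatives are subsets. The iteration we use is classical (Sinkhorn and Knopp 1967; Vardi 1985; Hunter 2004), and Qu et al. (2023) explain the equivalence of Luce estimation and matrix scaling. Its convergence analysis follows Altschuler, Weed, and Rigollet (2017) and Dvurechensky, Gasnikov, and Kroshnin (2018). Linial, Samorodnitsky, and Wigderson (2000) use the permanent to track its progress.

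Our contribution is the statistical analysis. Standard bounds for Luce models depend on the number of alternatives and the range of their utilities (e.g., Seshadri, Ragain, and Ugander 2020). The bounds of Stromme (2023) for empirical matrix scaling assume bounded Lipschitz costs.

**Importance Sampling.** Chatterjee and Diaconis (2018) show that the sample size needed for importance sampling with known weights is governed by the log-density ratio. We prove an upper bound of the same kind when the weights must be learned, with one unknown weight per sample.

## 3 Problem Setup

Let $\Omega$ be finite and let $F:2^\Omega\to\mathbb R\cup\{-\infty\}$ be a utility. The value $-\infty$ encodes constraints. Ground sets $V\subseteq\Omega$ follow an unknown law $\mu$, and each has a subset of finite utility. Logarithms are natural, and $C$ denotes an absolute constant that may change from line to line.

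As in the architecture of Özcan, Shi, and Ioannidis (2025), $F$ does not take $V$ as an argument. If it could depend arbitrarily on $V$, the answers on different ground sets would be unrelated.

### 3.1 The Oracle and Its Likelihood

At inverse temperature $c\in(0,\infty)$, the oracle returns $S^*=S$ with probability

$$
\pi(S\mid V)=\frac{\mathbf 1\{S\subseteq V\}\,e^{cF(S)}}{\sum_{S'\subseteq V}e^{cF(S')}}. \tag{2}
$$

We include the limit $c=\infty$, in which $S^*$ is a uniformly random maximizer. The dataset consists of $N\ge2$ independent copies $(S_i,V_i)$ of $(S^*,V)$. MLE maximizes $\sum_i\log\pi(S_i\mid V_i)$ over $F$, with $c$ absorbed into $F$.

### 3.2 Prediction Error

A learner outputs a conditional law $\hat\pi$. A *test* is a function $f(V,S)$ with values in the unit ball of a Euclidean space of any dimension. We measure

$$
\operatorname{Err}(f)=\mathbb E\,\Big\|\sum_S\big(\hat\pi(S\mid V)-\pi(S\mid V)\big)f(V,S)\Big\|_2 ,
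$$

where the expectation is over the dataset and a fresh $V\sim\mu$. A bound $\operatorname{Err}(f)\le\varepsilon$ for every test has three consequences.

- *Exact recovery.* If the oracle is deterministic, a draw from $\hat\pi(\cdot\mid V)$ equals $S^*$ with probability at least $1-\varepsilon$. Take $f=\mathbf 1\{S=S^*(V)\}$.
- *Marginals.* If both laws select at most $k$ items, their vectors of item marginals satisfy $\mathbb E\|\hat\psi-\psi\|_2\le\sqrt k\,\varepsilon$. Take $f=\mathbf 1_S/\sqrt k$ on such sets.
- *Jaccard score.* A set maximizing the expected Jaccard coefficient under $\hat\pi$ scores, on average, within $2\varepsilon$ of the best possible prediction. Indeed, the Jaccard coefficient of two sets is the probability that they have the same first element in a random order (Broder 1997). It is therefore an inner product of unit feature vectors, which we take as $f$.

### 3.3 Challenges

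The convergence condition of Özcan, Shi, and Ioannidis (2025) requires $|F|<1/|V|$ at $c=1$. Every probability in Eq. (2) is then within a factor $e^{2/|V|}$ of uniform, so the condition excludes decisive oracles.

Without such a restriction, the likelihood may have no maximizer and no useful curvature. In addition, a noisy oracle may never return the same subset twice. MLE then fits $N$ free parameters to $N$ observations, and parameter counting gives no guarantee.

## 4 Our Approach

We first reduce MLE to matrix scaling. We then bound its error by an information quantity, and bound that quantity for all utilities.

### 4.1 A Fixed-Point Iteration for the Exact Likelihood

Setting $F(S)=-\infty$ for every unobserved $S$ can only increase the likelihood. This removes the exponential sum. Define

$$
A_{ij}=\mathbf 1\{S_j\subseteq V_i\},\qquad
\ell(w)=\sum_{i=1}^N\log\frac{w_i}{(Aw)_i},\qquad
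\ell^*=\sup_{w\in(0,\infty)^N}\ell(w).
$$

Suppose $S$ is observed $N_S$ times, and set $w_j=e^{F(S_j)}/N_{S_j}$. The log-likelihood of a utility that is finite exactly on the observed sets is $\ell(w)+\sum_SN_S\log N_S$. It thus suffices to maximize $\ell$, which we do by iterating

$$
w^{(0)}=\mathbf 1,\qquad w^{(t+1)}=\Phi(w^{(t)}),\qquad
\Phi(w)_j=\Big(\sum_i\frac{A_{ij}}{(Aw)_i}\Big)^{-1}. \tag{3}
$$

Copies of the same set keep equal weights under this iteration.

**Theorem 4.1.** *For every dataset, $K\ge1$ and $\gamma\in(0,1]$,*

$$
\ell^*-\ell(w^{(K)})\le\gamma+\frac{N^3\log^2(N^2/\gamma)}{2K}.
$$

App. B contains the proof. The weights may diverge, but the likelihood always converges to its supremum over all set functions. With $K$ as in Alg. 1, the total log-likelihood is within $1$ of that supremum.

> **Algorithm 1: MLE by matrix scaling**
>
> **Input:** dataset $\{(S_i,V_i)\}_{i=1}^N$ and block size $1\le m\le N/2$.
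>
> *Training*
> 1. Run Eq. (3) for $K=\lceil N^3\log^2(2N^2)\rceil$ steps and set $\hat w=w^{(K)}$.
> 2. Split the first $m\lfloor N/m\rfloor$ indices into consecutive blocks of size $m$.
>
> *Prediction on $V$, which defines $\hat\pi(\cdot\mid V)$*
>
> 3. Pick a block $B$ uniformly at random.
> 4. Among the $j\in B$ with $S_j\subseteq V$, pick one with probability proportional to $\hat w_j$ and return $S_j$. If there is none, return $\varnothing$.

### 4.2 Generalization through Permanents

Let $\nu$ be the marginal law of $S^*$. For $\nu(S)>0$, define

$$
\rho(V,S)=\frac{\pi(S\mid V)}{\nu(S)}.
$$

The mean of $\log\rho(V,S^*)$ is the mutual information of $V$ and $S^*$.

**Theorem 4.2.** *Let $\mu$, $F$ and $c\in(0,\infty]$ be arbitrary. If $M\ge1$ and $\mathbb P(\rho(V,S^*)>M)\le\delta$, then Alg. 1 satisfies, for every test $f$,*

$$
\operatorname{Err}(f)\le C\left(\sqrt{\frac{M\log N}{N}+\delta}+\frac Mm+\frac{m\log N}{N}\right).
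$$

The proof, in App. C, starts from the fact that the fitted and true choice probabilities on the sample are both row and column scalings of $A$. Their divergence is consequently a difference of log-permanents. A likelihood ratio argument bounds the true permanent from below, and Brègman's inequality bounds the fitted one from above. The two bounds share their leading term, which cancels. The blocks let us pass from the training sets to a fresh ground set, because each block uses only $m$ weights.

### 4.3 The Information in an Optimal Subset

Call a random set *$p$-biased* if it includes each item of $\Omega$ independently with probability $p$.

**Assumption 4.3.** For some $k\ge1$ and $p\in(0,1/2]$, we have $|S^*|\le k$ almost surely, and $V$ can be coupled with a $p$-biased set $V_0$ so that $V\supseteq V_0$.

The second condition holds, for example, if each item appears with probability at least $p$ given the status of the earlier items. It also allows an adversary to inspect $V_0$ and add any items. The *independent case* is the special case in which items enter $V$ independently, with unknown probabilities $p_j\ge p$.

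**Theorem 4.4.** *Let Asm. 4.3 hold and let $\delta\in(0,1)$. For every $F$ and $c$, we have $\mathbb P(\rho(V,S^*)>M)\le\delta$ with*

$$
M=\delta^{-2}e^{k\Gamma(p)}.
$$

*In the independent case, the same holds with*

$$
M=\delta^{-1}\exp\Big(kH(p)+\sqrt{2k\log(1/\delta)}\Big).
$$

The proof is in App. D. It uses one property of maximization: deleting an unselected item does not change the selection.

### 4.4 Sample Complexity

**Theorem 4.5.** *Let Asm. 4.3 hold, let $\varepsilon\in(0,1/2]$, and run Alg. 1 with $m=\lfloor\varepsilon N/\log N\rfloor$. For every $\Omega$, $F$, $c$ and test $f$, we have $\operatorname{Err}(f)\le C\varepsilon$ whenever*

$$
\frac N{\log N}\ge\varepsilon^{-6}e^{k\Gamma(p)}.
$$

*In the independent case, it suffices that*

$$
\frac N{\log N}\ge\varepsilon^{-4}\exp\Big(kH(p)+2\sqrt{k\log(1/\varepsilon)}\Big).
$$

*Proof.* Apply Thm. 4.4 with $\delta=\varepsilon^2$. Each hypothesis reads $N/\log N\ge M/\varepsilon^2$, which gives $1\le M/(2\varepsilon)\le m\le N/2$. Every term in Thm. 4.2 is then $O(\varepsilon)$. ∎

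The algorithm does not need to know $k$, $p$, $c$ or $\mu$.

Thm. 4.2 also covers the way that Ou et al. (2022) and Özcan, Shi, and Ioannidis (2025) build their recommendation data, by padding a customer's basket with random items.

**Corollary 4.6.** *Let $S^*$ have any law on sets of size at most $k\le v$, and let $V$ be a uniformly random superset of size $v$. The conclusion of Thm. 4.5 holds whenever $N/\log N\ge\varepsilon^{-4}M_0$, where $M_0=\binom{|\Omega|}k/\binom vk$.*

*Proof.* By Bayes' rule, Eq. (2) holds with $e^{cF(S)}=\nu(S)/\binom{|\Omega|-|S|}{v-|S|}$. Let $u$ be the uniform law on sets of size $v$. Then $\rho(V,S)=\mathbb P(V\mid S)/\mu(V)\le M_0\,u(V)/\mu(V)$, so $\mathbb E\rho(V,S^*)\le M_0$. Apply Markov's inequality and Thm. 4.2 with $M=M_0/\varepsilon^2$. ∎

### 4.5 Computational Complexity

Forming $A$ takes $O(N^2k)$ membership tests. Each iteration takes $O(N^2)$ arithmetic operations on real numbers, for a total of $O(N^5\log^2N)$. Computing $\hat\pi(\cdot\mid V)$ takes $O(Nk)$ operations. No step enumerates the subsets of $V$ or the items of $\Omega$.

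## 5 Lower Bounds

Both exponents in Thm. 4.5 are optimal, even for deterministic oracles with submodular utilities.

**Theorem 5.1.** *Let $p\in(0,1/2]$ and $\delta\in(0,1/5)$. In each case below, there are a finite universe and a law $\mu$ with the following property. For every learner, even one that knows $\mu$, some monotone submodular $F$ makes the stated conclusion hold for the deterministic oracle $S^*=\arg\max_{S\subseteq V,\,|S|\le k}F(S)$.*

*(a) Asm. 4.3 holds. If $N\le e^{k(\Gamma(p)-\gamma)}$, where $\gamma>0$ and $k\ge k_0(p,\delta,\gamma)$, the learner predicts $S^*$ with probability at most $5\delta$.*

*(b) $V$ is $p$-biased. If $N\le\delta^2\exp\big(kH(p)-\sqrt{2k\log(1/\delta)}\big)$, the learner predicts $S^*$ with probability at most $5\delta$.*

*(c) $V$ is $p$-biased. If $N\le\delta^2p^{-k}$, the learner's expected Jaccard coefficient is at most $5\delta$.*

App. E contains the proof. Part (c) shows that exponential dependence on $k$ persists when partial overlap is rewarded. Thms. 4.5 and 5.1 together give our main conclusion.

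**Corollary 5.2.** *Fix $p\in(0,1/2]$ and $\varepsilon\in(0,1)$. Let $N^*(k)$ be the least sample size at which some learner has $\operatorname{Err}(f)\le\varepsilon$ for all tests, finite universes, oracles and laws $\mu$ satisfying Asm. 4.3. Define $N^*_{\rm ind}(k)$ in the same way for the independent case. As $k\to\infty$,*

$$
\log N^*(k)=k\Gamma(p)+o(k),\qquad \log N^*_{\rm ind}(k)=kH(p)+O(\sqrt k).
$$

## 6 Conclusion

An oracle that selects small subsets from sufficiently random ground sets can be learned whatever its utility is. The sample complexity is governed by the selection size and the inclusion probability, and the exact likelihood attains the optimal exponent. Our analysis assumes that Eq. (2) generates the data, and our predictor ignores item features and proposes only subsets that it has seen. By Thm. 5.1, improving the exponent requires assumptions beyond monotonicity and submodularity.

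# Appendix

## A Technical Preliminaries

**Theorem A.1** (Brègman 1973). *A square $0/1$ matrix with row sums $r_i$ has permanent at most $\prod_i\kappa(r_i)$, where $\kappa(r)=(r!)^{1/r}$ and $\kappa(0)=0$.*

**Theorem A.2** (Vapnik–Chervonenkis; see Boucheron, Bousquet, and Lugosi 2005, Thm. 5.1). *Suppose a class of events induces at most $\Pi$ patterns on any $2n$ points. Let $\mu_n$ be the empirical law of $n$ independent draws from $\mu$. With probability at least $1-\beta$, every event $E$ in the class satisfies*

$$
\mu(E)-\mu_n(E)\le2\sqrt{\mu(E)\log(4\Pi/\beta)/n}.
$$

Using $2\sqrt{xy}\le x/2+2y$ and integrating the tail gives

$$
\mathbb E\sup_E\big(\mu(E)-2\mu_n(E)\big)\le\frac{4\log(4e\Pi)}n. \tag{4}
$$

**Theorem A.3** (Hammersley–Kingman–Biggins; see Shi 2015, Ch. 1). *Consider a branching random walk in which each particle has at least one child, and more than one on average. Let $\varphi(s)=\log\mathbb E\sum e^{sx}$, where the sum is over the displacements $x$ of one particle's children. If $\varphi(s)<\infty$ for some $s>0$, then the largest position in generation $n$, divided by $n$, converges almost surely to $\inf_{s>0}\varphi(s)/s$.*

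**A divergence bound.** Write $d(a,b)=a\log(a/b)-a+b$, and sum over entries for matrices. Let $\|\cdot\|_1$ be the entrywise norm. Since $d(a,b)\ge(\sqrt a-\sqrt b)^2$, Cauchy–Schwarz gives, for nonnegative matrices,

$$
\|D-P\|_1^2\le2\,d(D,P)\,\big(\|D\|_1+\|P\|_1\big). \tag{5}
$$

**Geometric variables.** Let $q=1-p$ and $\lambda=\log(1/q)$. Let $\mathbb P(G=g)=pq^g$ for $g\ge0$, and put $Y=\log(1/p)+\lambda G$. Then $\mathbb EY=H(p)$.

We can realize $G=\lfloor Z/\lambda\rfloor$ with $Z$ standard exponential. The remainder $Z-\lambda G$ is independent of $G$, so $\mathbb E[Z-1\mid G]=Y-H(p)$. Jensen's inequality yields

$$
\log\mathbb Ee^{s(Y-H(p))}\le-s-\log(1-s)\le
\begin{cases}\dfrac{s^2}{2(1-s)},&0\le s<1,\\[2mm] s^2/2,&s\le0.\end{cases} \tag{6}
$$

## B Proof of Theorem 4.1

Let $Q(w)_{ij}=A_{ij}w_j/(Aw)_i$. Its rows sum to one. Denote its column sums by $\sigma_j$, so that $\sum_j\sigma_j=N$ and $\Phi(w)_j=w_j/\sigma_j$. As a function of $\log w$, the objective $\ell$ is concave, with gradient $\mathbf 1-\sigma$.

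*Ascent.* By $\log x\le x-1$ and Pinsker's inequality,

$$
\ell(\Phi(w))-\ell(w)=-\sum_j\log\sigma_j-\sum_i\log\sum_j\frac{Q(w)_{ij}}{\sigma_j}
\ge-\sum_j\log\sigma_j\ge\frac{\|\mathbf 1-\sigma\|_1^2}{2N}. \tag{7}
$$

*A bounded comparator.* Fix any positive $w$. Sort its log-weights and shrink every consecutive gap larger than $\log(N^2/\gamma)$ to that value. Call the result $w^\circ$.

Each ratio $w_j/w_i$ either does not increase or becomes at most $\gamma/N^2$. Hence $(Aw)_i/w_i$, which is at least one, increases by at most $\gamma/N$. It follows that $\ell(w^\circ)\ge\ell(w)-\gamma$. The range of $\log w^\circ$, meaning its maximum minus its minimum, is at most $R=N\log(N^2/\gamma)$.

*Rate.* The map $\Phi$ is order preserving and homogeneous of degree one. The range of $\log\Phi^t(w^\circ)-\log w^{(t)}$ is therefore at most $R$ for all $t$. By Eq. (7) and concavity,

$$
a_t:=\ell(w^\circ)-\ell(w^{(t)})\le\ell(\Phi^t(w^\circ))-\ell(w^{(t)})\le\frac R2\,\|\mathbf 1-\sigma(w^{(t)})\|_1 .
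$$

While $a_{t+1}>0$, Eq. (7) gives $a_t-a_{t+1}\ge2a_t^2/(NR^2)$, and so $1/a_{t+1}-1/a_t\ge2/(NR^2)$. Thus $a_K\le NR^2/(2K)$. Taking the supremum over $w$ proves the theorem. ∎

## C Proof of Theorem 4.2

We assume $c<\infty$ until the last step. Since $\operatorname{Err}(f)\le2$, we may also assume that $M\le e^{-5}N$, $M\le m$ and $\delta<1$. Put

$$
\eta=\frac{M\log N}N+\delta,\qquad\tau=\frac Mm+\delta .
$$

A *scaling* of $A$ is a matrix $(a_iA_{ij}b_j)$ with all $a_i,b_j>0$.

**Lemma C.1.** *There is a doubly stochastic matrix $D$, vanishing wherever $A$ does, such that every scaling $P$ of $A$ satisfies*

$$
\sum_{ij}D_{ij}\log\frac{D_{ij}}{P_{ij}}=\ell^*-\sum_i\log P_{ii}=\log\operatorname{per}D-\log\operatorname{per}P .
$$

*Proof.* Because $\ell\le0$, Eq. (7) shows that the column sums of $Q(w^{(t)})$ tend to one. Let $D$ be a subsequential limit of these matrices. By Thm. 4.1, $\sum_i\log D_{ii}=\ell^*$, so $\operatorname{per}D>0$.

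For two scalings $P'$ and $P$, we can write $\log(P'_{ij}/P_{ij})=x_i+y_j$ on the support of $A$. The three quantities

$$
\sum_{ij}D_{ij}\log\frac{P'_{ij}}{P_{ij}},\qquad\sum_i\log\frac{P'_{ii}}{P_{ii}},\qquad\log\frac{\operatorname{per}P'}{\operatorname{per}P}
$$

all equal $\sum_ix_i+\sum_jy_j$. Take $P'=Q(w^{(t)})$ and pass to the limit. ∎

The next lemma extends Brègman's bound by decomposing rows into level sets, an idea of Soules (2003).

**Lemma C.2.** *For every row-stochastic $N\times N$ matrix $D$ and $u\in(0,1]$,*

$$
\log\operatorname{per}D\le-N+2Nu\log\frac{e^2}u+2\sum_{ij}(D_{ij}-u)_+ .
$$

*Proof.* Row $i$ equals $\int_0^1(\mathbf 1\{D_{ij}>x\})_j\,dx$. Let $r_i(x)$ count its entries that exceed $x$. Multilinearity and Thm. A.1 give $\operatorname{per}D\le\prod_i\int_0^1\kappa(r_i(x))\,dx$.

For integers $r\ge1$, we have $r!\le er(r/e)^r$ and $\log(er)\le r$. Since $e^y\le1+2y$ on $[0,1]$, it follows that $e\kappa(r)\le r+2\log(er)$.

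Now $\int_0^1r_i=1$ and $r_i(x)\le1/x$. Bound $\log(er_i(x))$ by $\log(e/x)$ for $x\le u$, and by $r_i(x)$ for $x>u$. This gives

$$
e\int_0^1\kappa(r_i(x))\,dx\le1+2u\log\frac{e^2}u+2\sum_j(D_{ij}-u)_+ .
$$

Take logarithms and sum over $i$. ∎

From now on, let $\rho_{ij}=\rho(V_i,S_j)$ and

$$
P_{ij}=\frac{\rho_{ij}}{\max\{N,\rho_{ii}\}},\qquad Q=Q(\hat w).
$$

By Eq. (2), $P$ is a scaling of $A$. Call $i$ *good* if $\rho_{ii}\le N$. If $i$ is not good, then $P_{ii}=1$.

**Lemma C.3.** $\mathbb E\log\operatorname{per}P\ge-N-N\delta$.

*Proof.* Let $I$ be the set of good indices, let $n=|I|$, and let $\delta'=\mathbb P(\rho_{11}>N)\le\delta$. Keeping only permutations that fix the other indices gives $\operatorname{per}P\ge\operatorname{per}P_{I\times I}$. An empty permanent equals one.

Given $I$, the good pairs are independent, with density $h=\rho\,\mathbf 1\{\rho\le N\}/(1-\delta')$ relative to $\mu\otimes\nu$. Define

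$$
L=\frac1{n!}\operatorname{per}\big(h(V_i,S_j)\big)_{i,j\in I}.
$$

This is the density, relative to $(\mu\otimes\nu)^n$, of the good pairs after their subsets are shuffled uniformly. Shuffling does not change $L$. Hence $\mathbb E[\log L\mid I]$ is a Kullback–Leibler divergence, and is nonnegative.

Next,

$$
\operatorname{per}P_{I\times I}\ge(1-\delta')^n\,\frac{n!}{N^n}\,L,\qquad \frac{n!}{N^n}\ge\frac{N!}{N^N}\ge e^{-N}.
$$

The lemma follows because $\mathbb E[n]\log(1-\delta')=N(1-\delta')\log(1-\delta')\ge-N\delta'$. ∎

**Lemma C.4.** $\mathbb E\|Q-P\|_1\le CN\sqrt\eta$.

*Proof.* For $i\ne j$, the pair $(V_i,S_j)$ has law $\mu\otimes\nu$. Thus $\mathbb E\rho_{ij}=1$ and $\mathbb E[\rho_{ij}\mathbf 1\{\rho_{ij}>M\}]\le\delta$. Also $P_{ij}\le\rho_{ij}/N$ and $P_{ii}\le1$. Therefore

$$
\mathbb E\|P\|_1\le N+M+N\delta,\qquad
\mathbb E\sum_{ij}P_{ij}\mathbf 1\{P_{ij}>M/N\}\le2N\delta. \tag{8}
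$$

Set $u=e^5M/N\le1$. For $a\ge0$ and $b>0$,

$$
(a-u)_+\le\tfrac14\,d(a,b)+e^5\,b\,\mathbf 1\{b>M/N\}. \tag{9}
$$

Indeed, $a\ge e^5b$ implies $d(a,b)\ge4a$, while $u<a<e^5b$ implies $b>M/N$.

By Lemma C.1,

$$
d(D,P)=(\log\operatorname{per}D+N)-(\log\operatorname{per}P+N)+(\|P\|_1-N).
$$

Applying Lemmas C.2 and C.3 and Eqs. (8) and (9), we get

$$
\mathbb E\,d(D,P)\le2e^5M\log N+\tfrac12\,\mathbb E\,d(D,P)+(4e^5+2)N\delta+M.
$$

The expectation is finite because $\Omega$ is finite. Hence $\mathbb E\,d(D,P)\le CN\eta$. Eq. (5) and Cauchy–Schwarz now give $\mathbb E\|D-P\|_1\le CN\sqrt\eta$.

Lemma C.1 and Thm. 4.1 also give $d(D,Q)=\ell^*-\ell(\hat w)\le1$. By Eq. (5), $\|D-Q\|_1\le2\sqrt N\le2N\sqrt\eta$. ∎

We next analyze a block that uses the true weights, by standard importance sampling estimates. Fix $V$ and a block $B$. Write $\rho_j=\rho(V,S_j)$ and $W=\sum_{j\in B}\rho_j$, and define

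$$
f_B=\frac1W\sum_{j\in B}\rho_jf(V,S_j),\qquad\bar f=\sum_S\pi(S\mid V)f(V,S).
$$

If $W=0$, set $f_B=f(V,\varnothing)$. Let $\delta_V=\mathbb P(\rho(V,S^*)>M\mid V)$ and $\tau_V=M/m+\delta_V$, so that $\mathbb E\tau_V\le\tau$.

**Lemma C.5.** *Over independent draws $S_j\sim\nu$, $j\in B$,*

$$
\mathbb P(W<m/2)\le16\tau_V,\qquad\|\mathbb Ef_B-\bar f\|_2\le2\tau_V,\qquad\mathbb E\|f_B-\bar f\|_2^2\le100\tau_V .
$$

*Proof.* The variables $\rho_j\mathbf 1\{\rho_j\le M\}$ have mean $1-\delta_V$ and variance at most $M$. If $\delta_V\le1/4$, Chebyshev's inequality proves the first claim. Otherwise that claim is trivial.

For the second claim, $\mathbb Ef_B$ is the mean of $f$ at a set drawn from the block with weights $\rho_j$. By Jensen's inequality, this draw equals a given $S$ with $\pi(S\mid V)>0$ with probability at least

$$
\frac{m\,\nu(S)\rho(V,S)}{\rho(V,S)+m-1}\ge\pi(S\mid V)\Big(1-\min\Big\{1,\frac{\rho(V,S)}m\Big\}\Big).
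$$

Its law is therefore within $\tau_V$ of $\pi(\cdot\mid V)$ in total variation.

For the third claim, let $\xi_j=\rho_j\mathbf 1\{\rho_j\le m\}(f(V,S_j)-\bar f)$. Since $M\le m$,

$$
\|\mathbb E\xi_j\|_2\le2\delta_V,\qquad\mathbb E\|\xi_j\|_2^2\le4m\tau_V,\qquad\mathbb P\big(\max_j\rho_j>m\big)\le\delta_V .
$$

If $\max_j\rho_j\le m$ and $W\ge m/2$, then $\|f_B-\bar f\|_2\le(2/m)\|\sum_j\xi_j\|_2$. This case contributes at most $32\tau_V$ to the mean square. The remaining case has probability at most $17\tau_V$ and contributes at most $68\tau_V$. ∎

For positive $w\in\mathbb R^B$, normalize the vectors $(\mathbf 1\{S_j\subseteq V\}w_j)_{j\in B}$ and $(\rho(V,S_j))_{j\in B}$ to sum to one. Let $\Delta_B(V,w)$ be their total variation distance. The two vectors have the same support, and we set $\Delta_B=0$ when it is empty.

**Lemma C.6.** *For a fresh $V\sim\mu$, we have $\mathbb E\Delta_B(V,\hat w)\le C(\sqrt\eta+\tau+m\log N/N)$.*

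*Proof.* First consider a training index $i\notin B$. Nonzero nonnegative vectors $x$ and $y$ have normalizations within $\|x-y\|_1/\|y\|_1$ in total variation. Hence, if $i$ is good and $\sum_{j\in B}\rho_{ij}\ge m/2$,

$$
\Delta_B(V_i,\hat w)\le\frac{2N}m\sum_{j\in B}|Q_{ij}-P_{ij}|.
$$

The constructions of $P$ and $Q$ commute with relabeling the sample, so all off-diagonal terms $|Q_{ij}-P_{ij}|$ have the same mean. Lemmas C.4 and C.5 then give

$$
\mathbb E\Delta_B(V_i,\hat w)\le\delta+16\tau+C\sqrt\eta. \tag{10}
$$

Now condition on $(S_j)_{j\in B}$. The $N-m\ge N/2$ ground sets $V_i$ with $i\notin B$ remain independent with law $\mu$. Fix $x\in(0,1)$ and consider the events $\{V:\Delta_B(V,w)>x\}$, indexed by $w$.

Let $a_j=\mathbf 1\{S_j\subseteq V\}$, and let $r_j$ be the normalized true weights, taken as zero if $a=0$. The event holds exactly when

$$
\sum_{j\in B}\big(a_jw_j-r_j\langle a,w\rangle\big)_+>x\,\langle a,w\rangle .
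$$

On $n\ge m$ ground sets, the parentheses contain $nm$ linear forms in $w\in\mathbb R^m$. By Sauer's lemma, these have at most $(en)^m$ positivity patterns. Given a pattern, the $n$ events are decided by $n$ linear forms, which again have at most $(en)^m$ patterns. The class thus induces at most $(en)^{2m}$ patterns.

Apply Eq. (4) and integrate over $x$ to obtain

$$
\mathbb E\sup_w\Big(\mathbb E_V\Delta_B(V,w)-\frac2{N-m}\sum_{i\notin B}\Delta_B(V_i,w)\Big)\le\frac{Cm\log N}N .
$$

Substituting $w=\hat w$ and using Eq. (10) proves the lemma. ∎

*Proof of Theorem 4.2.* There are $b=\lfloor N/m\rfloor\ge N/(2m)$ blocks. Given a fresh $V$, the vectors $f_B$ are independent. By Lemma C.5,

$$
\mathbb E\Big\|\frac1b\sum_Bf_B-\bar f\Big\|_2\le2\tau+10\sqrt{\tau/b}\le2\tau+10\sqrt{2M/N+\delta}.
$$

Replacing the true weights with $\hat w$ changes each $f_B$ by at most $2\Delta_B(V,\hat w)$. Lemma C.6 and $\delta\le\sqrt\eta$ complete the proof for $c<\infty$.

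For $c=\infty$, note that the algorithm does not use $c$ and that there are finitely many datasets. Hence $\operatorname{Err}(f)$ converges to its value at $c=\infty$ as $c\to\infty$. On the support of the limiting law, $\rho_c\to\rho_\infty$, and the mass outside that support tends to zero. Thus $\limsup_c\mathbb P_c(\rho_c>M')\le\delta$ for every $M'>M$. Apply the finite case, then let $c\to\infty$ and $M'\downarrow M$. ∎

## D Proof of Theorem 4.4

We use an inequality of Birnbaum, Esary, and Marshall (1966), whose short proof we include.

**Lemma D.1.** *Let $\alpha\in(0,1)$. Let $U$ and $U'$ omit each item $j$ independently, with probabilities $q_j$ and $q_j^\alpha$ respectively. If a family $\mathcal A$ is closed under taking subsets, then $\mathbb P(U'\in\mathcal A)\ge\mathbb P(U\in\mathcal A)^\alpha$.*

*Proof.* We induct on the number of items. The case of no items is immediate. Let $x\ge y$ be the probabilities of $U\in\mathcal A$ given that $j$ is absent and present, respectively. By induction,

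$$
\mathbb P(U'\in\mathcal A)\ge(q_jx)^\alpha+y^\alpha-(q_jy)^\alpha\ge\big(q_jx+(1-q_j)y\big)^\alpha .
$$

The last step holds because the increment of $z^\alpha$ over an interval of length $(1-q_j)y$ is no larger starting at $q_jx$ than at $q_jy$. ∎

*Reduction to rankings.* A *ranking oracle* fixes a total order on $2^\Omega$ and returns the highest subset of $V$. Every oracle in Eq. (2) is a mixture of ranking oracles, with the ranking independent of $V$. For $c<\infty$, rank by $cF$ plus independent standard Gumbel variables. For $c=\infty$, rank by $F$ and break ties uniformly.

Fix $s\in(0,1)$ and put $\alpha=1-s$. Then

$$
\mathbb E\rho(V,S^*)^s=\sum_V\sum_{|S|\le k}\mu(V)\,\pi(S\mid V)^{1+s}\,\nu(S)^{-s}.
$$

The function $(x,y)\mapsto x^{1+s}y^{-s}$, set to zero at $(0,0)$, is jointly convex. It therefore suffices to bound the right side for ranking oracles, where it equals $\sum_{|S|\le k}\nu(S)^\alpha$.

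Fix a ranking. Let $\mathcal A_S$ consist of the sets $U\subseteq\Omega\setminus S$ for which $S$ is the highest subset of $S\cup U$. This family is closed under taking subsets. The oracle returns $S$ exactly when $S\subseteq V$ and $V\setminus S\in\mathcal A_S$.

*The general case.* Since $V\supseteq V_0$, we have $\nu(S)\le\mathbb P(V_0\setminus S\in\mathcal A_S)$. Let $\nu'$ be the law of the oracle's answer on a $(1-q^\alpha)$-biased set. For $|S|\le k$, Lemma D.1 gives $\nu'(S)\ge(1-q^\alpha)^k\nu(S)^\alpha$. Summing over $S$ yields

$$
\mathbb E\rho(V,S^*)^s\le e^{k\varphi(s)},\qquad\varphi(s)=-\log(1-q^{1-s}). \tag{11}
$$

The function $\varphi$ is convex, so $s\varphi'(s)-\varphi(s)$ is nondecreasing. It is negative at $s=1/2$, because $\varphi'(s)=\lambda/(e^{\alpha\lambda}-1)\le1/\alpha$ and $\varphi(1/2)\ge-\log(1-2^{-1/2})>1$. Hence $\varphi(s)/s$ attains its minimum $\Gamma(p)$ at some $s\ge1/2$. Markov's inequality at this $s$ gives

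$$
\mathbb P\big(\rho>\delta^{-2}e^{k\Gamma(p)}\big)\le\delta^{2s}\le\delta .
$$

*The independent case.* Let $q_j=1-p_j$. Here $\nu(S)=\big(\prod_{j\in S}p_j\big)\mathbb P(V\setminus S\in\mathcal A_S)$. Let $\nu'$ be the law of the answer when item $j$ appears with probability $1-q_j^\alpha$. Lemma D.1 gives

$$
\nu(S)^\alpha\le\nu'(S)\prod_{j\in S}\frac{p_j^\alpha}{1-q_j^\alpha}.
$$

The logarithmic derivative of $x^\alpha/(1-(1-x)^\alpha)$ has the sign of $1-(1-x)^{\alpha-1}\le0$, and the function equals one at $x=1$. Summing over $|S|\le k$ therefore gives

$$
\mathbb E\rho(V,S^*)^s\le\Big(\frac{p^\alpha}{1-q^\alpha}\Big)^k=\big(\mathbb Ee^{sY}\big)^k .
$$

Let $x=\log(1/\delta)$, $a=\sqrt{2x/k}$ and $s=a/(1+a)$. Markov's inequality and Eq. (6) give

$$
\mathbb P\big(\log\rho>kH(p)+\sqrt{2kx}+x\big)\le\exp\Big(\frac{ks^2}{2(1-s)}-s\big(\sqrt{2kx}+x\big)\Big)=e^{-x}.\qquad∎
$$

The estimate of $\Gamma(p)$ stated after Eq. (1) follows from $1-q^\alpha\ge\alpha p$ with $\alpha=1/\log(e/p)$.

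## E Proof of Theorem 5.1

Let $L=\lceil1/\delta\rceil\le2/\delta$, and let $n$ be large. We draw $F$ at random and bound the learner's average success. Some fixed $F$ then satisfies the same bound.

**The oracle.** The universe consists of a set $\Omega_0$ of $n$ items and the non-root nodes of a complete $n$-ary tree of depth $k-1$. The children of each node are numbered $0,\dots,n-1$, so a leaf is a sequence $z=(g_1,\dots,g_{k-1})$. For each leaf $z$, draw an independent uniformly random order $\prec_z$ on $\Omega_0$.

An *admissible* set consists of the path to a leaf $z$ and one item of $\Omega_0$. Rank the admissible sets lexicographically by $z$, and then by $\prec_z$, with earlier sets preferred. Rank all other sets below them, in a fixed order. Encode this ranking by an injective function $R:2^\Omega\to[0,1/2)$, and set

$$
F(S)=|\Omega|^2-(|\Omega|-|S|)^2+R(S).
$$

Without $R$, the marginal gains are at least $1$ and the second differences equal $-2$. Thus $F$ is monotone and submodular. Under the constraint $|S|\le k$, the oracle returns the best admissible subset of $V$ whenever one exists.

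Given $V$, walk from the root by always moving to the first child that lies in $V$. Call $V$ *regular* if this walk reaches a leaf $z(V)$ and $|V\cap\Omega_0|\ge L$. On a regular $V$, the oracle returns the path to $z(V)$ and the first item of $V\cap\Omega_0$ under $\prec_{z(V)}$.

In both laws $\mu$ used below, ground sets are independent of the orders, and $V\cap\Omega_0$ is $p$-biased and independent of the tree part. The probability of being regular tends to one as $n\to\infty$. We take $n$ large enough that, throughout the stated range of $N$, all $N+1$ training and test ground sets are regular with probability at least $1-\delta$.

**A symmetry bound.** Let the test set $V$ be regular, with leaf $z$. Let $U$ be the first $L$ items of $V\cap\Omega_0$ under $\prec_z$, and let $g$ be the number of items of $\Omega_0$ that precede all of $U$.

Call a training ground set *revealing* if it has leaf $z$, contains none of those $g$ items, and meets $U$. Given $V$ and the orders, this has probability at most $L\theta$, where

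$$
\theta=\mathbb P_{V'\sim\mu}\big(z(V')=z\big)\cdot pq^g .
$$

We set $\theta=0$ if $V$ is not regular.

Condition on all ground sets and all orders, except for the arrangement of $U$ within its $L$ positions in $\prec_z$. This information determines which training sets are revealing. The arrangement remains uniform, so the correct item of $\Omega_0$ is uniform in $U$.

If every training set is regular and none is revealing, the dataset does not depend on the arrangement. The learner then succeeds with probability at most $1/L\le\delta$. Therefore

$$
\mathbb P(\text{success})\le2\delta+\mathbb E\min\{1,NL\theta\}. \tag{12}
$$

**Part (a).** Draw a $p$-biased set $V_0$. Call a node $(g_1,\dots,g_l)$ *open* if, at every step of the path to it, all earlier siblings are absent from $V_0$. The node is open with probability $e^{-X}$, where $X=\lambda(g_1+\dots+g_l)$ is its *position*. The leaf $(0,\dots,0)$ is always open.

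Choose an open leaf $z$ of largest position, breaking ties lexicographically. Let $V$ be the union of $V_0$ and the path to $z$. Then Asm. 4.3 holds and $z(V)=z$. A fresh ground set can have leaf $z$ only if $z$ is open in its own copy of $V_0$. Hence $\theta\le e^{-X(z)}$.

For $n=\infty$, the open nodes form a branching random walk. Each has children $0,\dots,G$, where $G$ is an independent geometric variable, and child $j$ has displacement $\lambda j$. The mean number of children is $1/p>1$, and

$$
\log\mathbb E\sum_{j=0}^Ge^{s\lambda j}=\log\sum_{j\ge0}q^{j(1-s)}.
$$

This equals the function $\varphi(s)$ of Eq. (11) for $s<1$, and is infinite otherwise. By Thm. A.3, the walk has speed $\Gamma(p)$.

For large $k$, the largest position at depth $k-1$ is therefore at least $k(\Gamma(p)-\gamma/2)$ with probability at least $1-\delta$. The open tree up to that depth is almost surely finite. For large $n$, truncation thus changes it with probability at most $\delta$. We obtain

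$$
\mathbb E\min\{1,NL\theta\}\le2\delta+Le^{-k\gamma/2}\le3\delta
$$

for large $k$, and Eq. (12) proves the claim.

**Part (b).** Let $V$ be $p$-biased. On regular sets, $\theta=pq^g\prod_{l<k}pq^{g_l}$. The variables $g_1,\dots,g_{k-1},g$ can be coupled with $k$ independent geometric variables so that they agree whenever $V$ is regular. On that event, $-\log\theta$ is the corresponding sum of $k$ independent copies of $Y$.

By the case $s\le0$ of Eq. (6),

$$
\mathbb P\Big(\theta>\exp\big(-kH(p)+\sqrt{2k\log(1/\delta)}\big)\Big)\le\delta .
$$

Hence $\mathbb E\min\{1,NL\theta\}\le\delta+L\delta^2\le3\delta$, and Eq. (12) proves the claim.

**Part (c).** Let the universe consist of $n$ disjoint bundles of $k$ items, and let $V$ be $p$-biased. Take the bundles as the admissible sets, rank them uniformly at random, and define $F$ as above. For large $n$, the test set contains at least $L$ whole bundles with probability at least $1-\delta$. Let $U$ be the best $L$ of them.

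The probability that some training ground set contains a bundle of $U$ is at most $NLp^k\le2\delta$. If none does, the dataset does not depend on the arrangement of $U$, and $S^*$ is conditionally uniform in $U$.

The Jaccard coefficients of a nonempty prediction $\hat S$ with these disjoint bundles sum to at most $\sum_{S\in U}|\hat S\cap S|/|\hat S|\le1$. An empty prediction scores zero. The expected coefficient is therefore at most $\delta+2\delta+1/L\le4\delta$. ∎
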